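\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\free}{\Omega_{\text{free}}}
\newcommand{\obs}{\Omega_{\text{obs}}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\operatorname{poly}}

\title{\bf Conditional Lower Bounds for\\ Greedy Sensor Placement on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of greedy sensor placement in a known environment on a $d$-dimensional grid of side $m$. Ly and Tsai evaluate the gain function in $\bigo(m^{2d})$ operations, and estimate $\bigo(nm^{d(n+1)})$ for choosing $n$ vantage points at once. We show how far these exponents can fall, assuming the Strong Exponential Time Hypothesis. For $d\ge3$, the gain function cannot be computed in time $\bigo(m^{2d-2-\delta})$ for any $\delta>0$, even if lines of sight that graze an obstacle may be misclassified and any multiplicative error is allowed. The same bound holds for finding an exact maximizer. Conversely, for every fixed positive grazing tolerance and relative error, the gain function can be computed in time $m^{2d-2}\log^{\bigo(1)}m$, which is nearly linear in the plane. For fixed $d,n\ge2$, an exactly optimal set of $n$ vantage points cannot be found in time $\bigo(m^{dn-\delta})$. A known matrix multiplication method attains this exponent when $n\ge8$.
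\end{abstract}

\section{Introduction}

We ask how much computation the greedy algorithm for sensor placement requires. In the method of Ly and Tsai \cite{LT}, each new vantage point maximizes the \emph{gain}, the amount of unseen space that it reveals. Evaluating the gain is the bottleneck, both when the environment is known and when training data are generated for unknown environments. They report more than 16 hours for 50 steps on a $1024\times1024$ map, and approximate the gain by a neural network whose cost is linear in the size of the grid.

Fix a dimension $d\ge2$, and call the points of $\{0,\dots,m\}^d$ \emph{nodes}. The obstacle set $\obs$ is a union of closed unit cells of the integer grid, and includes everything outside $(0,m)^d$. Its complement is $\free$. Let $\phi$ be the signed Euclidean distance to $\partial\obs$, positive in $\free$, and let
\[
\psi(\xi,x)=\min_{z\in[x,\xi]}\phi(z).
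\]
The point $x$ \emph{sees} $\xi$ if $\psi(\xi,x)>0$. Let $U$ be the set of free nodes that no previous vantage point sees. The input consists of the obstacle cells, the previous vantage points and $U$. For $\tau\in\mathbb R$, put
\begin{equation}
g^\tau(x)=\#\{\xi\in U:\ \psi(\xi,x)>\tau\}.
\end{equation}
Then $g=g^0$ is the gain function on the grid. Ly and Tsai run one visibility sweep \cite{TCOBS} from each node, for a total of $\bigo(m^{2d})$ operations. The sweep interpolates between nodes, so it can err on lines that graze an obstacle. A useful lower bound should allow errors of this kind.

\begin{definition}{(Approximate gain)}
Let $\tau\ge0$ and $1\le\kappa<\infty$. A function $\tilde g$ is a \emph{$(\tau,\kappa)$-approximation} of the gain if, at every node $x$,
\[
\kappa^{-1}g^{\tau}(x)\le\tilde g(x)\le\kappa\,g^{-\tau}(x).
\]
\end{definition}

Ly and Tsai also discuss choosing $n$ vantage points simultaneously. This is the \emph{$n$-step problem}:
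\begin{equation}\label{eq:nstep}
\max_{\text{nodes }x_1,\dots,x_n}\ \#\{\xi\in U:\ \text{some }x_j\text{ sees }\xi\}.
\end{equation}
They estimate its cost as $\bigo(nm^{d(n+1)})$.

Under the Strong Exponential Time Hypothesis (SETH), we prove that the best exponent for the approximate gain is $2d-2$, for all fixed $\tau>0$ and $\kappa>1$ (Theorems~\ref{thm:gain} and~\ref{thm:alg}; for $d=2$ the lower bound is the size of the output). Nearly linear time is therefore possible in the plane, while in three dimensions the cost is $m^{4\pm o(1)}$ for $m^3$ nodes. Under the same hypothesis, the exponent of the exact $n$-step problem is at least $dn$ for all $n\ge2$, with equality for $n\ge8$ (Theorem~\ref{thm:multi} and Section~\ref{sec:mm}).

\subsection{Related works}

On terrains, the analogue of the gain function is the total viewshed. Practical methods sample a set of directions and share work between parallel lines \cite{SRBT}. The closest algorithm to ours comes from graphics. Freeman, Sannikov and Margel \cite{FSM} approximate the light arriving at every pixel of a planar scene in time $\bigo(m^2\log m)$, by merging short ray intervals into long ones. They assess its accuracy experimentally, and list its $m^4$ memory use in three dimensions as a limitation. Our upper bound uses the same merging rule, together with the dyadic lines of the fast Radon transform \cite{Brady,GD}. What we add is a worst-case error guarantee for the gain, in every dimension.

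Reductions in which a line must pass through holes in several walls go back to Gajentaan and Overmars \cite{GO}. Fischer \cite{Fischer} recently used four or more walls to derive quadratic lower bounds from a hypothesis on detecting arithmetic progressions; see also \cite{Dudek,Collinear} on that problem. The geometric bounds of \cite{GO,Fischer} are measured in the number of holes, whose coordinates may be large. On a grid, the size of the coordinates is the quantity that we pay for.

For polygons with holes, Eidenbenz, Stamm and Widmayer \cite{ESW} reduce set cover to guarding by putting a perforated barrier between candidate guards and points to be seen. Under the Exponential Time Hypothesis, this forces the exponent for $n$ guards to be $\Omega(n)$. Bonnet and Miltzow \cite{BM} obtain $\Omega(n/\log n)$ without holes. These bounds do not determine the constant in the exponent. For dominating sets in graphs, P\u{a}tra\c{s}cu and Williams \cite{PW} do determine it under SETH. We follow them, and Williams \cite{Williams}, in splitting the variables of a formula into groups and listing the assignments of each group.

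The difficulty specific to grids is density. To obtain the exact exponents, we need assignments to occupy nearly all of the $m^{2d-2}$ distinguishable lines, or nearly all of the $m^d$ nodes, up to a small power of $m$. Yet a wall can only test where a line crosses it, and a point to be seen can only test the direction of its observer. We use a code of almost full density in which every clause can be evaluated from one such projection.

\section{Lower bounds}

A $q$-CNF formula is a conjunction of nonempty clauses with at most $q$ literals each. SETH \cite{IP} states that for every $\gamma>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $\bigo(2^{(1-\gamma)N})$. We measure time on a word RAM. Our reductions are deterministic, so the bounds extend to randomized algorithms if SETH does.

Throughout, $d'=d-1$. Points are written $(y,h)$, with horizontal part $y\in\mathbb R^{d'}$ and height $h$. For vectors, $|\cdot|$ is the maximum norm. The \emph{slope} of a segment is the norm of its horizontal displacement divided by its vertical extent.

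\subsection{Encoding an assignment}

We store bits in the digits of two integers $u$ and $v$, and leave a few digit positions empty. After a suitable shift, any few digits of one integer lie opposite empty positions of the other.

\begin{lemma}\label{lem:shift}
Let $q\ge1$ and $0<\eta<1$. There are positive integers $L,A$ with $A^2\le\eta L$, and sets $I,J\subseteq\{0,\dots,L-1\}$ of size at least $(1-\eta)L$, with the following property. For all $I',J'\subset\Z$ of size at most $q$, some $\alpha\in\{0,\dots,A-1\}$ satisfies
\begin{equation}\label{eq:shift}
(I'-\alpha)\cap J=\emptyset,\qquad (J'+\alpha)\cap I=\emptyset.
\end{equation}
\end{lemma}

\begin{proof}
Take $L$ large and $A=\lfloor\sqrt{\eta L}\rfloor$. Form each of $I$ and $J$ by deleting every index independently with probability $\eta/2$. The size bounds hold with probability tending to one.

Fix $I'$ and $J'$. Each $\alpha$ satisfies \eqref{eq:shift} with probability at least $(\eta/2)^{2q}$. We can greedily select at least $A/(2q^2)$ shifts, no two of which differ by an element of $(I'-I')\cup(J'-J')$. Their events involve disjoint random choices. Hence all of them fail with probability at most $\exp(-(\eta/2)^{2q}A/(2q^2))$.

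Elements outside $[-L,2L]$ impose no condition, so only $(3L+2)^{2q}$ pairs $I',J'$ need be considered. The union bound tends to zero as $L\to\infty$.
\end{proof}

These objects depend only on $q$ and $\eta$, and are constants in our reductions.

\begin{definition}{(Code)}
For integers $b\ge1$ and $B\ge2^{b+1}$, let
\[
\code_I=\Big\{\sum_{i\in I}u_iB^i:\ u_i\in\{0,\dots,2^b-1\}\Big\},
\]
and define $\code_J$ likewise. Each digit $u_i$ stores $b$ bits, whose \emph{position} is $i$.
\end{definition}

\begin{lemma}\label{lem:read}
Let $I'\subseteq I$, $J'\subseteq J$ and $\alpha$ satisfy \eqref{eq:shift}. Let $c$ be a positive integer with $(c+1)2^b\le B$. For $u\in\code_I$ and $v\in\code_J$, the base-$B$ expansion of $u+cB^\alpha v$ has digit $u_i$ at each position $i\in I'$, and digit $cv_j$ at each position $j+\alpha$ with $j\in J'$.
\end{lemma}

\begin{proof}
We have $u_i+cv_{i-\alpha}<B$, so there are no carries. At the stated positions, the other summand vanishes by \eqref{eq:shift}.
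\end{proof}

Suppose the variables of a $q$-CNF formula are stored in several elements of $\code_I$ and $\code_J$. Given a clause, let $I'$ and $J'$ collect the positions of its variables in the two kinds of elements. Fix an $\alpha$ satisfying \eqref{eq:shift}, and call it the \emph{shift of the clause}.

The same linear combinations also certify membership in the code.

\begin{lemma}\label{lem:valid}
Let $C\ge2$, $B>12C^22^b$ and $u,v\in\Z$. Suppose that for each $\alpha\in\{0,\dots,A-1\}$, two consecutive integers $c\in[1,C]$ satisfy
\begin{equation}\label{eq:valid}
u+cB^\alpha v\in\code_I+cB^\alpha\code_J.
\end{equation}
Then $u\in\code_I$ and $v\in\code_J$.
\end{lemma}

\begin{proof}
For $\alpha=0$, the numbers $z=u+cv$ and $z'=u+(c+1)v$ have digits in $[0,2C2^b)$. Computing $v=z'-z$ and $u=z-cv$ digit by digit gives signed expansions $u=\sum u_iB^i$ and $v=\sum v_iB^i$ with
\[
|v_i|\le2C2^b,\qquad |u_i|\le4C^22^b.
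\]
Set $u_i=v_i=0$ for $i\notin[0,L)$. For every $c\le C$ we have $|u_i+cv_{i-\alpha}|<B/2$, and expansions with digits in $(-B/2,B/2)$ are unique. So each instance of \eqref{eq:valid} provides $u'\in\code_I$ and $v'\in\code_J$ with
\[
u_i+cv_{i-\alpha}=u_i'+cv'_{i-\alpha}\qquad\text{for all }i.
\]

If $i\notin I$, use Lemma~\ref{lem:shift} to choose $\alpha$ with $i-\alpha\notin J$. The right side is then zero for two values of $c$, so $u_i=0$. If $j\notin J$, choosing $\alpha$ with $j+\alpha\notin I$ gives $v_j=0$ in the same way. For $i\in I$ and $j\in J$, the same choices of $\alpha$ now give $u_i=u_i'$ and $v_j=v_j'$. These digits lie in $[0,2^b)$.
\end{proof}

\subsection{A bound for the gain function}

In the first reduction, an assignment is a line of sight.

\begin{theorem}\label{thm:gain}
Assume SETH, and fix $d\ge3$, $\tau\ge0$ and $\delta>0$. Neither of the following can be done in time $\bigo(m^{2d-2-\delta})$:
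\begin{enumerate}
\item[(a)] computing a $(\tau,\kappa)$-approximation of the gain, where $\kappa$ may depend arbitrarily on $m$;
\item[(b)] finding a node that maximizes $g$.
\end{enumerate}
This holds even if $\free$ is connected and the number of previous vantage points is bounded by a constant depending on $d$ and $\delta$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. Take a $q$-CNF formula with $N$ variables, and apply Lemma~\ref{lem:shift} with an $\eta$ to be chosen at the end. Put
\[
b=\Big\lceil\frac{N}{d'(|I|+|J|)}\Big\rceil,\qquad B=2^{b+1}.
\]
After adding dummy variables, assignments correspond to pairs $(u,v)\in\code_I^{d'}\times\code_J^{d'}$. By Lemma~\ref{lem:read}, each variable of a clause with shift $\alpha$ is a specified binary digit of a coordinate of $u+B^\alpha v$. Let $Z_\alpha$ be the set of all integer vectors in $[0,(1+B^\alpha)(B^L-1)]^{d'}$ whose specified digits satisfy every clause with shift $\alpha$. Membership can be tested in time $\poly(N)$, and
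\begin{equation}\label{eq:sat}
(u,v)\text{ satisfies the formula}\iff u+B^\alpha v\in Z_\alpha\ \text{ for }0\le\alpha<A.
\end{equation}
If some $Z_\alpha$ is empty, we report that the formula is unsatisfiable.

\medskip\noindent\emph{The environment.}
Fix an integer $a>\tau$, and set
\[
Q=\prod_{\alpha=0}^{A-1}(1+B^\alpha),\quad S=10aQ,\quad R=SB^L,\quad W=4QR,\quad H=4QW.
\]
Then $2\le Q\le B^{A^2}$ and $R\ge80a$. There are $A+2$ horizontal screens, each with a height and a set of centers:
\[
\begin{array}{c|c|c}
\text{screen }i&\text{height }h_i&\text{centers}\\ \hline
0&0&S\,\code_I^{d'}\\
\alpha+1\quad(0\le\alpha<A)&HB^\alpha/(1+B^\alpha)&S\,Z_\alpha/(1+B^\alpha)\\
A+1&H&S\,\code_J^{d'}
\end{array}
\]
All heights and centers are integral. Consecutive heights differ by at least $H/Q=4W$. The free space is the union of the following open boxes:
\begin{itemize}
\item the \emph{cellar}, $|y|<W$, $-5a<h<-a$;
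\item \emph{chamber} $i$, $|y|<W$, $h_i+a<h<h_{i+1}-a$, for $0\le i\le A$;
\item a \emph{tunnel} $|y-c|<4a$, $|h-h_i|<2a$, for every center $c$ of every screen $i$.
\end{itemize}
This set is connected, and a translate of it fits in a grid of side $m=2H$. Every $y$ within $5a$ of a center has $|y|\le R$. We call the tunnels of screen $A+1$ the \emph{top tunnels}, and the nodes $(Sv,H)$, $v\in\code_J^{d'}$, the \emph{targets}.

\medskip\noindent\emph{Claim 1. If the formula is satisfiable, then $\psi(\xi,x)\ge a$ for some cellar node $x$ and target $\xi$.}

Let $(u,v)$ be a satisfying assignment. By \eqref{eq:sat}, the line $\ell_{u,v}$ through $(Su,0)$ and $(Sv,H)$ passes through a center of every screen. Its slope is at most $R/H\le1/64$. Take $x=(Su,-3a)$ and $\xi=(Sv,H)$. The segment $[x,\xi]$ is within $3a/64$ of $\ell_{u,v}$ horizontally. At heights within $2a$ of a screen, it is therefore within $5a/64$ of the corresponding center. Its open $a$-neighborhood is free.

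\medskip\noindent\emph{Claim 2. If $x$ has negative height, $\xi$ lies in a top tunnel, and $\psi(\xi,x)>-a$, then the formula is satisfiable.}

The segment crosses each plane $h=h_i$ with $i\le A$. The crossing is at distance less than $a$ from a free point, and that point must lie in a tunnel. So the crossing is at horizontal distance less than $5a$ from a center. The slope of the segment is at most $2R/(H-2a)\le1/16$. Its supporting line thus also meets $h=H$ at distance less than $5a$ from a center.

Let $Su$ and $Sv$ be the centers obtained at heights $0$ and $H$. Between these heights, the supporting line is at horizontal distance less than $5a$ from $\ell_{u,v}$. At screen $\alpha+1$ we obtain $z\in Z_\alpha$ with
\[
\frac{S}{1+B^\alpha}\,\big|z-(u+B^\alpha v)\big|<10a.
\]
Since $S/(1+B^\alpha)\ge10a$, the two integer vectors are equal. Now apply \eqref{eq:sat}.

\medskip\noindent\emph{The previous vantage points.}
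In each chamber $i$, place vantage points at the $2^{d'}$ nodes $(y,h_{i+1}-a-1)$ with $y\in\{\pm(W-1)\}^{d'}$. For part (a) only, add one in the cellar, at $(W-1,\dots,W-1,-a-1)$.

Every chamber is seen, by convexity. Let $z$ lie in a tunnel of a screen $i\le A$. Choose the vantage point of chamber $i$ so that each horizontal coordinate, on leaving $z$, starts to move toward that of the tunnel's center (either sign will do if they agree). The segment has slope at most $2W/(4W-3a-1)\le1$. It rises by less than $3a$ before entering the chamber, so it stays in the tunnel until then. Thus $z$ is seen.

No target is seen. Indeed, a free segment descending from a target remains in its tunnel down to height $H-a$. Its slope is less than $4$, so it has $|y|\le R+4<W-1$ at height $H-a-1$. If it continues through screen $A$, its slope is at most $2R/(4W)=1/(8Q)$. Down to height $-a-1$, it then satisfies $|y|\le R+W/2+a<W-1$. It reaches no vantage point.

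\medskip\noindent\emph{Part (a).}
Here $U$ lies in the top tunnels and contains all targets. If the formula is satisfiable, Claim 1 gives a cellar node with $g^\tau\ge1$. Otherwise, Claim 2 gives $g^{-\tau}=0$ throughout the cellar. So any $(\tau,\kappa)$-approximation is positive at some cellar node exactly when the formula is satisfiable.

\medskip\noindent\emph{Part (b).}
Here $U=U_0\cup U_1$, where $U_0$ lies in the cellar, and $U_1$ lies in the top tunnels and contains all targets. Put $Y=4a(4R)^{d'}$, so that $|U_1|\le Y$.

A free segment from height at least $0$ to the cellar stays in one tunnel between heights $0$ and $-a$. Its slope is less than $8$, so its lower end has $|y|<R+32a<2R$. At most $Y$ cellar nodes have $|y|<2R$. Hence $g\le2Y$ at all nonnegative heights. Applying the same observation to the previous vantage points, and using $W\ge8R$ and $d'\ge2$, gives
\[
|U_0|\ge(4a-1)(2W-1)^{d'}-Y>2Y.
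\]
Every cellar node sees all of $U_0$, so every maximizer has negative height. If the formula is satisfiable, the maximum exceeds $|U_0|$ by Claim 1, and every maximizer sees a node of $U_1$. Otherwise none does, by Claim 2. Testing the returned node against $U_1$ decides satisfiability.

\medskip\noindent\emph{Running time.}
Two free nodes see each other exactly when, for each screen, the part of their segment with $|h-h_i|\le a$ is empty or has both ends in one tunnel. This test takes time $\poly(N)$. Building the input, including $U$, and examining the output therefore take time $m^d\poly(N)$. Since $d\ge3$, we have $d\le2d'-\delta$. Also,
\[
m=\bigo(Q^3B^L)=\bigo(B^{(1+3\eta)L}),\qquad B^L\le4^L\,2^{N/(2d'(1-\eta))}.
\]
An algorithm for (a) or (b) would thus decide the formula in time $2^{\theta N}\poly(N)$, where
\[
\theta=\Big(1-\frac{\delta}{2d'}\Big)\frac{1+3\eta}{1-\eta}.
\]
Choose $\eta$ so that $\theta<1$. This choice does not depend on $q$, so SETH supplies a $q$ for which that running time is impossible. The number of previous vantage points is at most $2^{d'}(A+1)+1$.
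\end{proof}

In particular, under SETH no linear-time algorithm in three dimensions can always distinguish the nodes that clearly see something new from those that clearly see nothing new. Supplying the level set functions and shadow boundaries used by the network of \cite{LT} does not help. With a bounded number of previous vantage points, the method of \cite{LT} computes these in nearly linear time.

\subsection{A bound for the multi-step algorithm}

In the second reduction, all $d$ coordinates of a vantage point store variables. Each unseen node observes one projection of these coordinates. The construction also works in the plane.

\begin{theorem}\label{thm:multi}
Assume SETH, and fix $d\ge2$, $n\ge2$ and $\delta>0$. No algorithm decides in time $\bigo(m^{dn-\delta})$ whether $n$ vantage points can see all of $U$. This holds whether they are restricted to nodes or may lie anywhere in $\free$, and even if $\free$ is connected and $|U|\le\log^{\bigo(1)}m$. In particular, problem \eqref{eq:nstep} cannot be solved in that time.
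\end{theorem}

\begin{proof}
Assume $\delta\le1$. Take a $q$-CNF formula with $N$ variables and no repeated clauses, and apply Lemma~\ref{lem:shift}. Let $C$ be the number of clauses plus $n(n+1)A$, so that $C\le\poly(N)$. Put
\[
b=\Big\lceil\frac{N}{n(d'|I|+|J|)}\Big\rceil,\quad B=13C^22^b,\quad K=B^L,\quad T=CB^A.
\]
A \emph{word} is a pair $(u,v)\in\code_I^{d'}\times\code_J$. After adding dummy variables, an assignment is a sequence of $n$ words. With $e_1$ the first unit vector of $\mathbb R^{d'}$, define
\[
\pi_t(u,v)=u+tve_1.
\]
For a word and $1\le t\le T$, the coordinates of $\pi_t(u,v)$ lie in $[0,2TK-1]$.

\medskip\noindent\emph{The witnesses.}
We create $C$ witnesses. Each has its own label $c\in\{1,\dots,C\}$ and a shift $\alpha$, and is identified by $t=cB^\alpha$. These numbers are distinct and lie in $[1,T]$. Each witness also has sets $Z_{t,1},\dots,Z_{t,n}$.
\begin{itemize}
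\item For each $j\in\{1,\dots,n\}$ and each $\alpha\in\{0,\dots,A-1\}$, create $n+1$ witnesses with shift $\alpha$ and consecutive labels. They are \emph{private to $j$}. Here $Z_{t,j}$ is the image of all words under $\pi_t$, and the other sets are empty.
\item For each clause, create one witness with the shift of that clause. Here $Z_{t,j}$ is the image under $\pi_t$ of the words that, used as the $j$th word, make a literal of the clause true.
\end{itemize}
For a clause witness, Lemma~\ref{lem:read} shows that a $j$th word makes a literal true if and only if its image lies in $Z_{t,j}$.

\medskip\noindent\emph{The environment.}
Set
\[
\Delta=10T^2K,\quad G=4(n+1)\Delta,\quad S=20T,\quad H=SG,\quad D=3H,\quad W=2GD/K.
\]
Witness $t$ is the node $(y_t,0)$, where $y_t=-tDe_1$. The free space is the union of the following open boxes:
\begin{itemize}
\item the \emph{hall}, $|y|<W$, $H+1<h<W$;
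\item for each $t$, a \emph{booth} $|y-y_t|<H$, $1<h<H$;
\item for each $t$, a \emph{niche} $|y-y_t|<1$, $-1<h<2$;
\item for each $t$, $j$ and $z\in Z_{t,j}$, a \emph{window of type $j$},
\[
\big|y-y_t-S\big(z+(j\Delta+tK)e_1\big)\big|<2,\qquad H-1<h<H+2.
\]
\end{itemize}
We have $|z+(j\Delta+tK)e_1|\le G/4$ and $(T+1)D<W$. Thus every window joins its booth to the hall. The booths are disjoint and each has a window, so $\free$ is connected. A translate fits in a grid of side $m=2W$.

Place previous vantage points at $(y_t+(H-1)e_1,2)$ in each booth, and at $((W-1)e_1,H+2)$ in the hall. By convexity, they see every free node in the closure of a booth or of the hall. The only other free nodes are the witnesses. A witness can see out of its niche only along slopes less than $1$, so it sees none of these vantage points. Hence $U$ is exactly the set of witnesses.

To a point $x=(y,h)$ of the hall, assign the coordinates
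\[
\mathbf u=Gy/h,\qquad \mathbf v=GD/h.
\]
The segment from witness $t$ to $x$ crosses height $H$ at
\begin{equation}\label{eq:cross}
y_t+\frac Hh(y+tDe_1)=y_t+S(\mathbf u+t\mathbf ve_1).
\end{equation}

\medskip\noindent\emph{A satisfying assignment gives a cover.}
If its $j$th word is $(u,v)$, take the point with coordinates $\mathbf u=u+j\Delta e_1$ and $\mathbf v=v+K$. It has $W/4<h\le W/2$ and $|y|\le h/4$, so it lies in the hall, and $h\ge100H$. Let $x_j$ be a nearest node.

Suppose $\pi_t(u,v)\in Z_{t,j}$. By \eqref{eq:cross}, the segment from witness $t$ to the unrounded point passes through the center of a window at height $H$. Its slope is at most $1/4$. Rounding changes its horizontal displacement per unit height by at most $(5/8)/(h-1/2)\le1/(100H)$. The segment to $x_j$ therefore clears the niche, crosses the booth, and stays within $1$ of the window's center at heights in $[H,H+1]$. So $x_j$ sees witness $t$. Since the assignment is satisfying, this applies to every witness for some $j$.

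\medskip\noindent\emph{A cover gives a satisfying assignment.}
Suppose $n$ points of $\free$ see all witnesses. A point outside the hall sees at most one, because the witnesses lie in different components of $\free\cap\{h\le H+1\}$. There are more than $n$ witnesses private to $j$. Hence one of the points, say $x_j$, lies in the hall and sees two of them.

Let $(\mathbf u,\mathbf v)$ be the coordinates of $x_j$, and put $f(t)=\mathbf u_1+t(\mathbf v-K)$. If $x_j$ sees witness $t$ through a window of type $i$, then \eqref{eq:cross} gives $|f(t)-i\Delta|\le2TK$. This holds with $i=j$ at two distinct integers, so $|f'|\le4TK$. Consequently,
\[
|f(t)-j\Delta|\le6T^2K\qquad\text{for }1\le t\le T.
\]
Since $\Delta=10T^2K$, the point $x_j$ sees witnesses only through windows of type $j$. It follows that $x_1,\dots,x_n$ are distinct and make up the whole cover, and that $x_j$ sees every witness private to $j$.

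For each witness $t$ seen by $x_j$, there is a $z_t\in Z_{t,j}$ with
\[
\big|(\mathbf u-j\Delta e_1)+t(\mathbf v-K)e_1-z_t\big|<2/S.
\]
Apply this to two private witnesses $t=c$ and $t=c+1$ of shift $0$. We find an integer $v$ within $4/S$ of $\mathbf v-K$, and then an integer vector $u=z_c-cve_1$ within $(2+4c)/S$ of $\mathbf u-j\Delta e_1$. For every witness $t$ seen by $x_j$,
\[
|\pi_t(u,v)-z_t|<(4+4c+4t)/S\le12T/S<1,
\]
so $\pi_t(u,v)=z_t\in Z_{t,j}$.

By the private witnesses and Lemma~\ref{lem:valid}, $v\in\code_J$ and the first coordinate of $u$ lies in $\code_I$. The other coordinates are unchanged by $\pi_t$, so they lie in $\code_I$ too. Thus $x_j$ defines a word. Every clause witness is seen by some $x_j$, and the word of that point satisfies the clause.

\medskip\noindent\emph{Running time.}
There are at most $K^d\le m^d$ words, so the input can be built in time $m^d\poly(N)$, and $d\le dn-\delta$. Since $T\le CK^\eta$,
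\[
m=\bigo(T^5K)\le2^{N(1+5\eta)/(dn(1-\eta))}\poly(N).
\]
Choose $\eta$, independently of $q$, so that $(1-\frac\delta{dn})\frac{1+5\eta}{1-\eta}<1$. An $\bigo(m^{dn-\delta})$ algorithm then contradicts SETH for a suitable fixed $q$. Finally, $m\ge K\ge2^{N/(dn)}$, so $|U|=C\le\log^{\bigo(1)}m$.
\end{proof}

On these instances, trying all $n$-tuples of nodes takes time $m^{dn}\log^{\bigo(1)}m$ once visibility has been tabulated. Under SETH, no exact method, including a tree search, improves on this by a power of $m$.

\section{Matching algorithms}

The results of this section are unconditional.

\subsection{Computing the gain function}

We integrate in polar coordinates around each node, replacing rays by digital lines that share most of their pieces.

Fix $0<\varepsilon\le1$. For an integer $p$, let $\mu=\lceil2dp/\varepsilon\rceil$, and let $r=2^\nu$ be the least power of two greater than $\mu m$. Since $\nu=\bigo(\log(pm))$, we can choose $p=\bigo(\log m)$ with
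\begin{equation}\label{eq:p}
p\ge4d(\nu+2)/\varepsilon.
\end{equation}
Then $r=\bigo(m\log m)$. Scale all coordinates by $\mu$, while keeping $\phi$ and $\psi$ in the original units. The cubes $\xi+[-p,p]^d$, $\xi\in U$, are disjoint and lie in $[0,\mu m]^d$. Let $\chi$ be the indicator of their union, and $\omega$ the indicator of the free space. Both can be evaluated at an integer point in constant time.

\begin{definition}{(Dyadic segment, after \cite{Brady,GD})}
A segment $\sigma$ of level $j\in\{0,\dots,\nu\}$ consists of a starting point $z\in\Z^d$, whose height is a multiple of $2^j$ in $[0,r)$, and a direction $s\in\{-2^j,\dots,2^j-1\}^{d'}$. At level $0$, its only point is $z$. At level $j\ge1$, its points are those of two children $\sigma^-$ and $\sigma^+$ of level $j-1$. Both have direction $\lfloor s/2\rfloor$, and they start at $z$ and $z+(\lfloor s/2\rfloor,2^{j-1})$, respectively. A \emph{line} is a segment of level $\nu$ that starts at $(c,0)$ with $|c|\le2r$.
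\end{definition}

If $h=\sum_ih_i2^i$ in binary, the point of a line at height $h$ has horizontal part
\[
c+\sum_ih_i\lfloor s2^i/r\rfloor.
\]
Each coordinate of the sum has absolute value at most $h$, and falls short of that of $sh/r$ by an amount in $[0,\nu]$. So exactly one line of each direction $s$ passes through a given node $x=(y,h)$. Its successive points $z_{s,0}=x,z_{s,1},\dots$ satisfy
\begin{equation}\label{eq:dev}
|z_{s,t}-x-t(s/r,1)|\le\nu.
\end{equation}
With $P(t)=(t^d-(t-1)^d)/(dr^{d'})$, define
\begin{equation}\label{eq:F}
F(x)=\sum_s\ \sum_{t=1}^{r-1-h}P(t)\,\chi(z_{s,t})\prod_{i=0}^{t-1}\omega(z_{s,i}).
\end{equation}
This accounts for the upward cone at $x$. Define the corresponding sums for all $2d$ signed coordinate directions, using the symmetries of $[0,\mu m]^d$. Let $\tilde g$ be their total divided by $(2p)^d$.

\begin{lemma}\label{lem:acc}
The function $\tilde g$ is an $(\varepsilon,1+\varepsilon)$-approximation of the gain.
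\end{lemma}

\begin{proof}
The weight $P(t)$ is the volume of the cell
\[
\{x+\theta(\zeta,1):\ t-1<\theta\le t,\ r\zeta\in s+[0,1)^{d'}\}.
\]
By \eqref{eq:dev}, this cell lies within $\nu+2$ of $z_{s,t}$. Up to null sets, the cells of the $2d$ cones are disjoint and cover $[0,\mu m]^d$. Fix $\xi\in U$. The terms whose point $z_{s,t}$ lies in the cube of $\xi$ therefore have total weight between $(2(p-\nu-2))^d$ and $(2(p+\nu+2))^d$. By \eqref{eq:p}, this is within a factor $1+\varepsilon$ of $(2p)^d$.

For such a term, \eqref{eq:dev} also shows that the Hausdorff distance between $[x,\xi]$ and $\{z_{s,0},\dots,z_{s,t-1}\}$ is at most $p+2\nu+1\le2p$ in the maximum norm. In the original Euclidean units, it is at most $\varepsilon$. Since $\phi$ is $1$-Lipschitz, the product in \eqref{eq:F} is $1$ if $\psi(\xi,x)>\varepsilon$, and is $0$ if $\psi(\xi,x)\le-\varepsilon$. Summing over $\xi$ proves the lemma.
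\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $d\ge2$ and $0<\varepsilon\le1$, an $(\varepsilon,1+\varepsilon)$-approximation of the gain can be computed deterministically in time $\bigo(m^{2d-2}\log^{2d-1}m)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:acc}, it suffices to evaluate \eqref{eq:F} at all nodes. Consider the lines and their descendants. All their points have $|y|\le3r$. The number of segments at level $j$ is thus
\[
\bigo\big((r/2^j)\,r^{d'}\,2^{jd'}\big)=\bigo(r^{2d'}).
\]
For a run $\sigma$ of consecutive points on a line, define
\[
T_\sigma=\prod_{z\in\sigma}\omega(z),\qquad
M_\sigma(X)=\sum_{z\in\sigma}P(h(z)-X)\,\chi(z)\prod_{\substack{z'\in\sigma\\h(z')<h(z)}}\omega(z'),
\]
where $h(z)$ is the height of $z$. The polynomial $M_\sigma$ has at most $d$ coefficients. A first pass, in order of increasing level, computes these quantities for all segments from
\[
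T_\sigma=T_{\sigma^-}T_{\sigma^+},\qquad M_\sigma=M_{\sigma^-}+T_{\sigma^-}M_{\sigma^+}.
\]

Let $c_\sigma$ be the number of lines from which $\sigma$ descends. Let $E_\sigma$ be the sum, over these lines, of the polynomial $M$ of the part strictly above $\sigma$. For a line, $(c_\sigma,E_\sigma)=(1,0)$. Initialize all other pairs to zero. In a second pass, in order of decreasing level, each $\sigma$ adds
\[
(c_\sigma,E_\sigma)\ \text{ to }\sigma^+,\qquad
(c_\sigma,\ c_\sigma M_{\sigma^+}+T_{\sigma^+}E_\sigma)\ \text{ to }\sigma^-.
\]
This is correct because a line reaches each of its descendants through exactly one parent. Finally,
\[
F(x)=\omega(x)\sum_\sigma E_\sigma(h(x)),
\]
where the sum is over the segments of level $0$ at $x$.

Each segment requires a constant number of operations. After multiplication by $dr^{d'}$, all coefficients are integers of $\bigo(\log r)$ bits. The total time is $\bigo(r^{2d'}\log r)$.
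\end{proof}

\subsection{Choosing several vantage points}\label{sec:mm}

For $n\ge8$, the method of Eisenbrand and Grandoni \cite{EG} for dominating sets solves \eqref{eq:nstep} exactly in time $m^{dn+o(1)}$. We recall it to show that Theorem~\ref{thm:multi} is sharp for arbitrary $U$.

Let $M=(m+1)^d$. Tabulate visibility between all pairs of nodes in time $\bigo(M^2m)$, by following each segment through the grid. Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $X_i$ have a row for each $n_i$-tuple of nodes and a column for each $\xi\in U$, with entry $1$ if the tuple fails to see $\xi$ and $0$ otherwise. The entries of $X_1X_2^{\mathsf T}$ count the nodes missed by each $n$-tuple.

Coppersmith \cite{Cop} showed that a $P\times P^{0.29}$ matrix and a $P^{0.29}\times P$ matrix can be multiplied in $P^{2+o(1)}$ operations. With $P=M^{n_1}$, we have $|U|\le P^{1/4}$. Hence $M^{n_2-n_1}$ such products suffice, for a total of $M^{n+o(1)}$ operations.

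\section{Conclusion}

Once a small tolerance is accepted, the exponent $2d$ for the gain function can be lowered to $2d-2$. The exponent $d(n+1)$ for the exact $n$-step problem can be lowered to $dn$ when $n\ge8$. Under SETH, neither can be lowered further.

These are asymptotic worst-case statements, and we have not run experiments. They do not rule out fast approximations with additive error, or a fast choice of a nearly best vantage point. Sampling, as in \cite{CEH}, is a natural tool for those tasks. Nor do they limit what a network can learn about a restricted class of environments, such as city maps.

Two cases remain open. The first is whether the gain can be computed in time $m^{2d-2+o(1)}$ with no tolerance at all. The second is whether the exponent $dn$ can be attained for $2\le n\le7$ when $U$ is large.

\end{document}
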